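# Understanding Generalization on the Edge of Stability: Flattest Interpolants, Grokking and Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Li and Panigrahi (2022) proved that Normalized Gradient Descent (GD), and GD on the square root of the loss, enter the *Edge of Stability* (EoS) and then drift along the manifold of minimizers. The drift reduces the *sharpness*, the top eigenvalue of the Hessian. This paper determines where the drift ends and what it does to the test error in overparameterized quadratic models. For almost every matrix sensing problem and every full-rank initialization, it converges to an interpolant of *globally* minimal sharpness, which solves a semidefinite program. The drift can have two opposite effects. (1) A two-layer network with quadratic activation first memorizes its data and then exactly recovers a rank-$k$ teacher from the optimal $O(kd)$ samples, without weight decay, label noise or small initialization. (2) With centered Gaussian measurements, the same algorithms leave the teacher and end at trivial test error, even with nearly $d^2$ samples. We locate the transition between learning and failure, up to constants, in terms of the mean of the measurements. The results hold in the small learning rate limit with vanishing perturbations, and assume neither an eigengap nor initial alignment.

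## 1 Introduction

Classical analyses of GD require the learning rate (LR) to stay below $2/\lambda$, where $\lambda$ is the sharpness. Cohen et al. (2021) observed that full-batch training of neural networks runs at this threshold instead, and that the oscillations there regulate the sharpness. Arora, Li and Panigrahi (2022), henceforth ALP, explained this for Normalized GD and for GD on $\sqrt L$. With LR $\eta$, both algorithms reach the manifold of minimizers in $O(1/\eta)$ steps. Over the next $\Theta(1/\eta^2)$ steps they follow a flow on it that decreases $\lambda$, provided the top eigenvalue stays simple and an alignment condition holds at the start.

Much of the interest in this flow comes from the belief that flat minima generalize. Two questions separate the flow from that belief. The first concerns optimization: sharpness is nonconvex and nonsmooth, so a local flow might stop far from its minimum. The second is statistical: existing recovery guarantees for flat minima use the *trace* of the Hessian, while EoS controls the top eigenvalue. Both questions concern the following object.

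**Definition 1.1 (Flattest interpolant).** An *interpolant* is a parameter with zero training loss. It is *flattest* if no interpolant has smaller sharpness.

### 1.1 Two Provable Effects of the Edge of Stability: Grokking and Unlearning

We study models whose predictions are linear in $X=UU^\top-VV^\top\in\mathbb R^{d\times d}$. They include overparameterized matrix sensing and two-layer networks with quadratic activation. The number of samples is $n$.

**Contribution:** We first extend the limiting flow through collisions of eigenvalues (Theorem 4.2). We then prove that, for almost every sensing problem, it converges to a flattest interpolant from every full-rank initialization (Theorem 4.3). The implicit bias of EoS is thus an explicit convex program that does not depend on the initialization.

For a quadratic network with an output bias and a rank-$k$ teacher, we prove *grokking*, that is, generalization long after interpolation (Theorem 4.4). When $kd\lesssim n\ll d^2$, the first interpolant that GD finds is barely better than a constant predictor. The EoS phase then takes it to the teacher exactly. To our knowledge, this is the first proof that the flow of ALP improves sample complexity.

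The benefit is not universal. For Gaussian measurement matrices with mean $\nu I$, we show that the implicit regularizer is equivalent to

$$\|X\|+(\nu^2+d/n)\|X\|_*,$$

a mixture of the operator and nuclear norms (Theorem 4.5). In the range $kd\ll n\ll d^2$, GD learns the teacher if $\nu^4kn\gg d$. If $\nu^4kn\ll d$ it ends at trivial test error, even when initialized at the teacher.

**Novelty of the Analysis:** When eigenvalues collide, the flow mixes several top eigenvectors, and convergence of the parameters does not by itself make the mixture converge. This blocks the usual argument for escaping saddle points. We show that for generic data the mixture can be recovered from the derivative of the critical value with respect to the data, which forces it to converge in time average. For networks, we show that the top eigenvector essentially shifts the mean prediction. Oscillation in that direction acts on the weights like weight decay.

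## 2 Related Works

**Sharpness Reduction:** Flows decreasing a simple top eigenvalue were also derived for normalized networks with weight decay (Lyu et al., 2022) and for sharpness-aware minimization (Wen et al., 2023). Cohen et al. (2025) model several unstable eigenvalues heuristically by a covariance matrix, which corresponds to our $\Sigma$. Recent rigorous results on reaching flat minima are local (MacDonald and Vidal, 2026), assume a simple top eigenvalue (Caporali et al., 2026), or require a suitable Lyapunov function (Josz, 2026).

**Flatness and Generalization:** Label noise reduces the trace of the Hessian, which yields sparse recovery (Li et al., 2022). Ding et al. (2022) prove low-rank recovery for minimizers of a scaled trace. The closest dynamical result is arXiv:2612.13581, where the label-noise flow reaches the low-rank solution of Gaussian matrix sensing from full-rank factors. Theorem 4.5 shows that, with centered measurements, the top eigenvalue does the opposite.

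For diagonal networks, Even et al. (2023) find that large GD steps can hinder sparse recovery, and Matveev et al. (2025) relate sharpness to an $\ell_\infty$ norm. These works anticipate our operator norm term. Benefits of large steps have been shown for a simplified model of threshold neurons (Ahn et al., 2023) and for stable minima of univariate networks (Qiao et al., 2024).

**Grokking:** The phenomenon was reported by Power et al. (2022). Lyu et al. (2024) prove it using weight decay. Thilak et al. (2022) observed it without weight decay, together with training instabilities.

**Techniques:** The use of the gradient flow limit map is due to Li et al. (2022). Following the top coordinate at times when the iterate is small is due to ALP. Our energy $E$ is a form of the potential of Bartlett et al. (2023). The escape argument follows the idea of Chizat and Bach (2018), and the genericity argument is in the spirit of Drusvyatskiy et al. (2016).

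## 3 Warm-up: Quadratic Loss Functions

On a quadratic loss, both algorithms reduce after a linear change of variables to

$$z^+=z-Ku,\qquad z=su,\quad s\ge0,\quad |u|=1.$$

Here $K\succeq\mu I\succ0$ has top eigenvalue $\lambda$, which may be multiple. Define $E(z)=|z|-z^\top K^{-1}z$.

**Lemma 3.1.**

1. $E(z^+)\ge E(z)$, and $s\,(E(z^+)-E(z))\ge-2\mu E(z)$.
2. If $s\ge\lambda/2$ and $E(z)\ge-\lambda/2$, then $|z^+|\le\lambda/2$.

*Proof.* Write $z^+=s^+u^+$ with $|u^+|=1$. Expanding gives

$$(z^+)^\top K^{-1}z^+-z^\top K^{-1}z=u^\top Ku-2s. \tag{1}$$

Hence $E(z^+)-E(z)=s^++\langle u,z^+\rangle=\frac12s^+|u+u^+|^2$. Also

$$-E(z)=ss^+\,u^\top K^{-1}u^+\le \frac{ss^+}{4\mu}|u+u^+|^2 .$$

This proves the first claim.

For the second, rescale so that $\lambda=1$, and put $x=s-\frac12\ge0$. For $0<a\le1$,

$$(a-s)^2=\tfrac14-x+\frac{x^2}{a}-\frac{(1-a)(a-x)^2}{a}.$$

Averaging over the spectrum of $K$, with the squared coordinates of $u$ as weights, gives $(s^+)^2\le\frac14-x+x^2u^\top K^{-1}u$. Finally,

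$$x\,u^\top K^{-1}u=\frac{x(s-E(z))}{s^2}\le\frac{s^2-\frac14}{s^2}\le1.\qquad\square$$

The next lemma tolerates errors and has no dependence on an eigengap.

**Lemma 3.2 (Alignment).** Let $\bar s\ge\max(1,\lambda)$ and let $v$ be a unit top eigenvector of $K$. There is $C=C(\mu,\bar s)$ with the following property. Suppose $z_t=s_tu_t$, $0\le t<N$, satisfy

$$s_t\le\bar s,\qquad E(z_t)\ge-\lambda/2,\qquad |z_{t+1}-z_t+Ku_t|\le\varepsilon\quad(t<N-1).$$

Suppose also that $|\langle v,z_0\rangle|\ge\gamma$ and $|s_0-\lambda|\ge\gamma$, where $0<\gamma\le\frac12$ and $CN\varepsilon\le\gamma^2$. Then

$$\sum_t(\lambda-u_t^\top Ku_t)+\Big|\sum_t(\lambda-2s_t)\Big|\le C\log(1/\gamma).$$

*Proof.* We may assume $N\ge3$ and $3\varepsilon\le\lambda$. Call $t$ *low* if $s_t\le\lambda/2+\varepsilon$. By Lemma 3.1, a time that is not low is followed by a low time. If $t$ is low, then

$$s_{t+1}\le\max(\lambda-s_t,s_t)+\varepsilon\le\lambda-s_t+3\varepsilon.$$

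Put $c_t=|\langle v,u_t\rangle|$ and $q_t=s_tc_t$. At every step,

$$q_{t+1}\ge|\lambda-s_t|\,c_t-\varepsilon. \tag{2}$$

Cut time into blocks running from one low time to the next. These cover all but at most three indices, and there are two kinds.

*Block $\{t\}$.* Put $\delta=\lambda-2s_t\ge-2\varepsilon$. Since $c_t\ge q_t/\lambda$, (2) gives $q_{t+1}\ge(1+\delta_+/\lambda)q_t-3\varepsilon$.

*Block $\{t,t+1\}$.* Put $\delta=\lambda-s_t-s_{t+1}\ge-3\varepsilon$. By (2), $s_{t+1}c_{t+1}\ge s_{t+1}c_t-4\varepsilon$, so $c_{t+1}\ge c_t-8\varepsilon/\lambda$. Since $|\lambda-s_{t+1}|\le\lambda$, a second use of (2) gives

$$q_{t+2}\ge(s_t+\delta)c_t-9\varepsilon\ge(1+\delta_+/\lambda)q_t-12\varepsilon.$$

At the first low time, which is $0$ or $1$, we have $q\ge\gamma^2/\bar s-\varepsilon$. Induction over the blocks gives

$$\bar s\ge\Big(\frac{\gamma^2}{\bar s}-13N\varepsilon\Big)\prod_{\text{blocks}}(1+\delta_+/\lambda).$$

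As $\delta_+\le\lambda$, it follows that $\sum\delta_+=O(\log(1/\gamma))$. A block contributes $\delta$ or $2\delta$ to $\sum_t(\lambda-2s_t)$, and the negative contributions total $O(N\varepsilon)$. This bounds the second sum.

Telescoping (1) gives $\sum_t(2s_t-u_t^\top Ku_t)=O(1+N\varepsilon)$, which then bounds the first. $\square$

## 4 Main Results

### 4.1 Preliminary and Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

Let $R:\mathbb R^D\to\mathbb R^n$ be a smooth residual map. Put

$$L=\tfrac12|R|^2,\qquad J=\partial R,\qquad K=JJ^\top,\qquad \lambda(\theta)=\lambda_1(K(\theta)).$$

At an interpolant $\nabla^2L=J^\top J$, so $\lambda$ is the sharpness. The set $\Gamma=\{R=0,\ K\succ0\}$ is a manifold, and $\Pi$ denotes the projection onto its tangent space. Let $\Phi(\theta)$ be the limit of gradient flow from $\theta$. Let $\mathcal U$ be the set where this limit exists and lies in $\Gamma$.

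**The algorithms.** For $p\in\{0,\frac12\}$, consider

$$\theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t)+\zeta_{t+1},\qquad \eta_t=\frac{\eta}{|K(\theta_t)^pR(\theta_t)|}. \tag{3}$$

For $p=0$ this is GD on $\sqrt{2L}$ with constant LR $\eta$. For $p=\frac12$ it is Normalized GD. Where $K\succ0$, the gradient step equals $-\eta J^\top K^{-p}u_t$, with $u_t$ the direction of $K^pR$. If $R=0$, we use this formula with a fixed unit vector.

As in ALP, the iterates are occasionally perturbed. Let $N=\lceil\eta^{-1/10}\rceil$. The $\zeta_t$ are independent. They are uniform in the ball of radius $\eta^{4/3}$ when $N$ divides $t$, and zero otherwise.

**The limiting flow.** Let

$$\mathcal S(\theta)=\{\Sigma\succeq0:\ \operatorname{tr}\Sigma=1,\ \langle\Sigma,K(\theta)\rangle=\lambda(\theta)\}.$$

This is the convex hull of the matrices $uu^\top$ with $u$ a unit top eigenvector. The limiting flow is a locally Lipschitz curve $\psi$ in $\Gamma$ such that $\psi(0)=\Phi(\theta_0)$ and, for almost every $\tau$,

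$$\psi'(\tau)=-\frac{1}{4\lambda(\psi)^{2p}}\,\Pi\,\nabla\langle\Sigma(\tau),K\rangle(\psi),\qquad\Sigma(\tau)\in\mathcal S(\psi(\tau)). \tag{4}$$

Here $\Sigma(\cdot)$ is measurable, and the gradient is taken with $\Sigma$ fixed. While the top eigenvalue is simple, these are the flows of ALP, up to our normalization of $\sqrt L$.

### 4.2 Key Assumptions on the Model

From Section 4.4 on, $\theta=(U,V,b)$ with $U,V\in\mathbb R^{d\times m}$ and $m\ge d$. Given symmetric matrices $A_i$ and labels $y_i$, put

$$R_i(\theta)=\frac{\langle A_i,X\rangle+\beta b-y_i}{\sqrt n},\qquad X=UU^\top-VV^\top,\qquad P=UU^\top+VV^\top .$$

Here $\beta=1$ if the model has an output bias. Otherwise $\beta=0$ and $b$ is dropped. We call $\theta$ *full-rank* if $U$ and $V$ both have rank $d$.

With $A(u)=n^{-1/2}\sum_iu_iA_i$ and $e=n^{-1/2}(1,\dots,1)$,

$$J^\top u=\big(2A(u)U,\,-2A(u)V,\,\beta\langle e,u\rangle\big),\qquad u^\top Ku=4\operatorname{tr}(A(u)^2P)+\beta^2\langle e,u\rangle^2. \tag{5}$$

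Thus $K=K_0(P)+\beta^2ee^\top$, where $K_0$ is linear in $P$.

**Assumption 4.1.** The $A_i$ are linearly independent, $\sum_iA_i^2\succ0$, and $y\ne0$.

This holds for almost all data when $n\le d(d+1)/2$.

### 4.3 Results for General Least Squares Losses

**Theorem 4.2 (Limiting flow).** Let $R$ be smooth and $\theta_0\in\mathcal U$. Then (4) has a unique maximal solution $\psi$. If it exists on $[0,T]$, there is $T_1$ such that, as $\eta\to0$,

$$\max_{T_1/\eta\,\le\, t\,\le\, T/\eta^2}|\theta_t-\psi(\eta^2t)|\to0\quad\text{in probability.}$$

### 4.4 Convergence to a Flattest Interpolant

**Theorem 4.3 (Global convergence).**

1. Under Assumption 4.1, every full-rank $\theta_0$ lies in $\mathcal U$. Its limiting flow exists for all time and converges to an interpolant $\theta_\infty$.
2. Let $n\le d(d+1)/2$. For Lebesgue-almost every $(A_1,\dots,A_n,y)$ and every full-rank $\theta_0$, the limit $\theta_\infty$ is a flattest interpolant. Equivalently, it solves

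$$\min_{X,P,b}\ \lambda_1\big(K_0(P)+\beta^2ee^\top\big)\quad\text{subject to}\quad-P\preceq X\preceq P,\qquad\langle A_i,X\rangle+\beta b=y_i\ \ \forall i.$$

By Theorem 4.2, for every $\varepsilon>0$ and every sufficiently large $T$,

$$\lim_{\eta\to0}\mathbb P\big(|\theta_{\lfloor T/\eta^2\rfloor}-\theta_\infty|>\varepsilon\big)=0.$$

For $\beta=0$, the program says that GD minimizes the norm

$$\|X\|_\flat=\min\{\lambda_1(K_0(P)):-P\preceq X\preceq P\}$$

over all matrices that fit the data.

### 4.5 Results for Two-Layer Networks

Take $A_i=x_ix_i^\top$ and $\beta=1$, so that the model is the network

$$f_\theta(x)=|U^\top x|^2-|V^\top x|^2+b.$$

The inputs are independent $\mathcal N(0,I/d)$ vectors. The labels come from a teacher $f^*(x)=x^\top X^*x+b^*$, where $X^*\ne0$ is symmetric of rank at most $k$. The relative test error is

$$\operatorname{Err}(\theta)=\frac{\mathbb E_x(f_\theta(x)-f^*(x))^2}{\operatorname{Var}_xf^*(x)}.$$

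The best constant predictor has error $1$.

**Theorem 4.4 (Grokking).** There are absolute constants $c>0$ and $C\ge1/c$ such that the following holds. Let $Ckd\le n\le cd^2$. Initialize $b$ at the mean label, and let

$$U_0U_0^\top=V_0V_0^\top=\rho^2I,\qquad\|X^*\|_F\le\rho^2\le cn/d.$$

With probability at least $1-C/d$ over the inputs, Assumption 4.1 holds and:

1. (Phase I memorizes.) $\operatorname{Err}(\Phi(\theta_0))\ge1-8\sqrt n/d$.
2. (Phase II generalizes.) $f_{\theta_\infty}=f^*$.

In particular, $\rho=1$ is allowed whenever $\|X^*\|_F\le1$. By Theorem 4.2, the iterates stay near the memorizing solution for $T_1/\eta\le t=o(\eta^{-2})$, and approach the teacher on the time scale $\eta^{-2}$. The order $kd$ is optimal, since the teacher has at least $kd/2$ degrees of freedom.

### 4.6 Results for Gaussian Measurements

Take $\beta=0$ and $A_i=G_i+\nu I$ with $\nu\ge0$. The $G_i$ are independent standard Gaussian vectors in the space of symmetric matrices with the Frobenius inner product. The teacher $X^*$ has $k$ eigenvalues equal to $\pm1$, and the rest are zero. Put

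$$\omega=\nu^2\sqrt{kn/d}.$$

**Theorem 4.5 (Learning and unlearning).** There are absolute constants $c,C>0$ such that, if $Ckd\le n\le cd^2$, the following hold with probability at least $1-Ce^{-cd}$.

1. For all symmetric $X$,
$$c\,\|X\|_\flat\le\|X\|+(\nu^2+d/n)\|X\|_*\le C\,\|X\|_\flat .$$
2. Every flattest interpolant $\hat X$ of the labels $y_i=\langle A_i,X^*\rangle$ satisfies
$$1-C\Big(\omega+\sqrt{\tfrac{kd}n}+\tfrac{\sqrt n}d\Big)\ \le\ \frac{\|\hat X-X^*\|_F}{\|X^*\|_F}\ \le\ C\Big(\frac1\omega+\sqrt{\tfrac{kd}n}\Big).$$

Moreover, replace the labels once, before training, by $y+\sigma\xi$ with $\xi$ standard Gaussian. Along any fixed sequence $\sigma\downarrow0$, almost surely, the distance from $X(\theta_\infty)$ to the set of these $\hat X$ tends to zero, uniformly over full-rank initializations.

The label perturbation only serves to make the data generic. For $kd\ll n\ll d^2$, the two bounds place the transition at $\omega\asymp1$. When $\nu=0$, GD fails throughout this range, even from a full-rank factorization of $X^*$ itself. Nuclear norm minimization recovers $X^*$ from the same measurements.

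### 4.7 Operating on the Edge of Stability

The effective LR $\eta_t$ is at the stability threshold on average over every interval of Phase II.

**Theorem 4.6.** In the setting of Theorem 4.2, for all $0<\tau_1<\tau_2\le T$,

$$\eta^2\sum_{\tau_1\le\eta^2t\le\tau_2}\Big(\lambda(\theta_t)-\frac2{\eta_t}\Big)\to0\quad\text{in probability.}$$

## 5 Proof Overview

**Analysis for the limiting flow (Appendix A):** Near $\Gamma$, the rescaled residual $K^pR/\eta$ follows the recursion of Section 3 up to small errors. Each perturbation supplies the initial condition of Lemma 3.2 with probability tending to one. The steps therefore lie near the top eigenspace on average, and a second-order expansion of $\Phi$ gives (4). The perturbations contribute nothing to the limit.

**Analysis for global convergence (Appendix B):** The flow has the form $U'=-2(M-B)U$, $V'=-2(M+B)V$. Here $M$ comes from the sharpness and $B$ enforces interpolation. The factors keep full rank at finite times and converge. For generic data, $M$ and $B$ converge as well, in time average. A negative eigenvalue of $M\pm B$ would then make a factor grow exponentially. Hence $-M\preceq B\preceq M$, which is a dual certificate for the semidefinite program.

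**Analysis for generalization (Appendices C and D):** In the network, the top eigenvector of $K$ stays close to $e$. Then $M$ is close to the square of the input covariance, and the certificate is one for a well-conditioned weighted nuclear norm. With centered measurements, $A(e)$ is small. Spreading the fit over all $d$ eigendirections is then much flatter than using the $k$ directions of the teacher.

## 6 Conclusion

In quadratic models, the EoS drift finds the globally flattest interpolant for almost all data. Whether this helps generalization depends on the direction of oscillation. When it shifts the mean prediction, EoS can replace weight decay and attain optimal sample complexity. With centered Gaussian measurements, it destroys a solution that already generalizes.

The analysis has several limitations. It takes $\eta\to0$ before $T\to\infty$ and gives no explicit rates. The perturbations are asymptotically smaller than one step, but larger than the $\eta^{100}$ of ALP. Theorem 4.3 excludes a null set of data, which is why rank-one measurements need a separate argument, and that argument uses the output bias. Other activations, and GD with constant LR on $L$ itself, are not covered.

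## Appendix A. Omitted Proofs for the Limiting Flow

### A.1 Properties of $\Phi$ and of the Flow

We use the following facts from Li et al. (2022) and Appendix B of ALP. None requires an eigengap.

- The set $\mathcal U$ is open, $\Phi$ is $C^2$ on it, and $\partial\Phi\,\nabla L=0$.
- On $\Gamma$ we have $\partial\Phi=\Pi$, and $\partial^2\Phi[w,w]=-\frac1{2\lambda}\Pi\nabla^3L[w,w]$ for every top eigenvector $w$ of $\nabla^2L$.

Let $Ku=\lambda u$ and $w=J^\top u$ at a point of $\Gamma$. Since $\Pi\nabla R_i=0$ and $Jw=\lambda u$,

$$\Pi\nabla^3L[w,w]=2\lambda\,\Pi\sum_iu_i\nabla^2R_i\,w=\lambda\,\Pi\nabla(u^\top Ku).$$

Therefore

$$\partial^2\Phi[J^\top u,J^\top u]=-\tfrac12\Pi\nabla(u^\top Ku). \tag{6}$$

**Lemma A.1.** Equation (4) has a unique maximal solution, which continues as long as it stays in a compact subset of $\Gamma$. For $p=0$, $\frac d{d\tau}\lambda(\psi)=-4|\psi'|^2$ almost everywhere.

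*Proof.* The flows for the two values of $p$ differ by a change of time, so take $p=0$. The allowed velocities form an upper semicontinuous map with nonempty compact convex values. Local existence and continuation follow from the existence theorem for such inclusions (Aubin and Cellina, 1984), applied in charts.

Let $\theta,\tilde\theta$ range over a compact subset of $\Gamma$. The normal component of $\tilde\theta-\theta$ is $O(|\tilde\theta-\theta|^2)$. So for $\Sigma\in\mathcal S(\theta)$ and $\xi=\Pi\nabla\langle\Sigma,K\rangle(\theta)$,

$$\lambda(\tilde\theta)\ge\langle\Sigma,K(\tilde\theta)\rangle\ge\lambda(\theta)+\langle\xi,\tilde\theta-\theta\rangle-C|\tilde\theta-\theta|^2. \tag{7}$$

Add the same inequality with the two points exchanged. It follows that two solutions satisfy $\frac d{d\tau}|\psi-\tilde\psi|^2\le C|\psi-\tilde\psi|^2$, which proves uniqueness.

The function $\lambda(\psi(\cdot))-\langle\Sigma(\tau),K(\psi(\cdot))\rangle$ has a minimum at $\tau$. Hence $\frac d{d\tau}\lambda(\psi)=\langle\xi,\psi'\rangle=-4|\psi'|^2$ almost everywhere. $\square$

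### A.2 Proof of Theorems 4.2 and 4.6

Let $\mathcal N$ and $\mathcal N'$ be the closed $\delta$- and $2\delta$-neighborhoods of $\psi([0,T])$. Choose $\delta,\mu>0$ so that $\mathcal N'\subset\mathcal U$ and $K\succeq\mu I$ on $\mathcal N'$. By compactness, $|\theta-\Phi(\theta)|\to0$ uniformly on $\mathcal N'$ as $|R(\theta)|\to0$. Fix $\kappa>0$ such that, on $\mathcal N'$, $|R(\theta)|\le\kappa$ implies $|\theta-\Phi(\theta)|\le\delta/4$. Constants below do not depend on $\eta$.

**Phase I.** Choose $\theta^\circ$ on the gradient flow trajectory of $\theta_0$, within $\delta/2$ of $\Phi(\theta_0)$ and with $|R(\theta^\circ)|\le\kappa/2$. Up to this point, (3) is the Euler scheme of a smooth time change of gradient flow. The perturbations in $O(1/\eta)$ steps have total size $O(\eta^{1/3})$. So $\theta_{t_0}\to\theta^\circ$, uniformly in the perturbations, for a deterministic $t_0=O(1/\eta)$. If $\theta_0\in\Gamma$, take $t_0=0$.

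Let $t_e$ be the first time after $t_0$ at which $\theta_t\notin\mathcal N$. For $t_0\le t<t_e$, steps have length $O(\eta)$, and

$$R(\theta_{t+1})=(I-\eta_tK(\theta_t))R(\theta_t)+O(\eta^{4/3})$$

whenever $R(\theta_t)\neq0$. Since $\eta_t\asymp\eta/|R(\theta_t)|$, we get

$$|R(\theta_{t+1})|\le\max\big(|R(\theta_t)|-c\eta,\ C\eta\big).$$

Thus $|R|\le\kappa$ up to and including time $t_e$. After $O(1/\eta)$ further steps, the vector $z_t=K(\theta_t)^pR(\theta_t)/\eta=s_tu_t$ is bounded by a constant $\bar s$. From then on,

$$z_{t+1}=z_t-K(\theta_t)u_t+O(\eta+|\zeta_{t+1}|/\eta). \tag{8}$$

Let $E_t$ be the energy of $z_t$ for the matrix $K(\theta_t)$. By Lemma 3.1,

$$E_{t+1}\ge E_t+\frac{2\mu}{\bar s}\max(0,-E_t)-O(\eta^{1/3}).$$

So $E_t\ge-\mu/3$ after $O(1)$ more steps, and this persists. Choose $T_1$ so that these bounds hold for $t_1-1\le t<t_e$, where $t_1=\lceil T_1/\eta\rceil$.

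**Alignment.** Consider a window $[jN,(j+1)N)$ with $t_1\le jN\le t_e$. Condition on everything before $\zeta_{jN}$ is drawn. Put $\hat\theta=\theta_{jN}-\zeta_{jN}$ and $\hat K=K(\hat\theta)$. Then

$$z_{jN}=\hat z+\hat K^pJ(\hat\theta)\zeta_{jN}/\eta+O(\eta),$$

where $\hat z$ is fixed by the conditioning. The middle term has density $O(\eta^{-n/3})$ and is supported in a ball of radius $O(\eta^{1/3})$.

Take $\gamma=\eta^{0.35}$. The two conditions of Lemma 3.2 on the initial point exclude a slab and a spherical shell, each of width $2\gamma$. They therefore fail with conditional probability $O(\gamma\eta^{-1/3})=O(\eta^{1/60})$.

Suppose they hold and the window ends before $t_e$. Within the window $K(\theta_t)=\hat K+O(\eta N)$, so the energy for $\hat K$ is at least $-\mu/2$. By (8), Lemma 3.2 applies with $\varepsilon=O(\eta N)$, because $N\varepsilon=O(\eta^{0.8})=o(\gamma^2)$. Replacing $\hat K$ by $K(\theta_t)$ in its conclusion costs $O(\eta N)$ per term. A failed or incomplete window contributes $O(N)$.

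Let $I=[t_1,\min(t_e,T/\eta^2))$, and let $I'$ range over its subintervals. Summing over windows gives

$$\eta^2\,\mathbb E\Big[\sum_{t\in I}\big(\lambda(\theta_t)-u_t^\top K(\theta_t)u_t\big)+\max_{I'}\Big|\sum_{t\in I'}(\lambda(\theta_t)-2s_t)\Big|\Big]=O(\eta^{1/60}). \tag{9}$$

**Phase II.** Put $w_t=J^\top K^{-p}u_t$, evaluated at $\theta_t$. Then $\partial\Phi(\theta_t)w_t=0$. For $t_0\le t<t_e$, Taylor expansion gives, uniformly,

$$\Phi(\theta_{t+1})-\Phi(\theta_t)=\partial\Phi(\theta_t)\zeta_{t+1}+\frac{\eta^2}2\partial^2\Phi(\theta_t)[w_t,w_t]+o(\eta^2). \tag{10}$$

The first terms on the right sum to a martingale. By Doob's inequality, its maximum up to time $T/\eta^2$ has second moment $O(\eta^{2/3})$.

Every sequence $\eta\to0$ has a subsequence along which this maximum and the random quantity in (9) tend to zero almost surely. Fix such an outcome. From any further subsequence we can extract one along which:

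- $\min(\eta^2t_e,T)$ converges to some $T'$;
- $\Phi(\theta_t)$, as a function of $\tau=\eta^2t$, converges uniformly to a Lipschitz curve $\tilde\psi:[0,T']\to\Gamma$ starting at $\Phi(\theta_0)$, by (10) and the Arzelà–Ascoli theorem;
- $u_tu_t^\top$, as a function of $\tau$, converges weak-$*$ to some $\Sigma(\tau)\succeq0$ of trace one.

For $t\in I$ we have $\theta_t-\Phi(\theta_t)\to0$. So the first sum in (9) shows that $\Sigma(\tau)\in\mathcal S(\tilde\psi(\tau))$ almost everywhere. The drift in (10) is linear in $u_tu_t^\top$ and passes to the limit. By (6), $\tilde\psi$ solves (4), so $\tilde\psi=\psi$.

If $t_e\le T/\eta^2$ infinitely often, then $\theta_{t_e}$ would be within $\delta/4+o(1)$ of $\psi(T')$, contradicting the definition of $t_e$. This proves Theorem 4.2. Since $s_t=1/\eta_t$, the second term in (9) proves Theorem 4.6. $\square$

## Appendix B. Omitted Proofs for Global Convergence

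Assumption 4.1 is in force in Lemmas B.1 to B.3.

**Lemma B.1 (Phase I).** Suppose $U_0U_0^\top,V_0V_0^\top\succeq\rho^2I$ and $\|A(u)\|_F\ge\sigma_0|u|$ for all $u$, where $\rho,\sigma_0>0$. Then gradient flow converges to a full-rank point of $\Gamma$, along a path of length at most $|R(\theta_0)|/(\sqrt8\,\rho\sigma_0)$.

*Proof.* Gradient flow satisfies $U'=-2A(R)U$ and $V'=2A(R)V$. Hence $U=gU_0$ and $V=g^{-\top}V_0$ for an invertible matrix $g$ depending on time. It follows that

$$P\succeq\rho^2\big(gg^\top+(gg^\top)^{-1}\big)\succeq2\rho^2I,$$

and so $K\succeq8\rho^2\sigma_0^2I$ by (5). Thus $R$ decays exponentially, and

$$-\frac{d}{dt}|R|=\frac{|J^\top R|^2}{|R|}\ge\sqrt8\,\rho\sigma_0\,|\theta'|.$$

This bounds the length. The product $\det(UU^\top)\det(VV^\top)$ is constant, so the limit is full-rank. $\square$

Define $M(\Sigma)=n^{-1}\sum_{i,j}\Sigma_{ij}A_iA_j$, so that $M(uu^\top)=A(u)^2$ and

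$$\langle\Sigma,K\rangle=4\langle M(\Sigma),P\rangle+\beta^2e^\top\Sigma e.$$

On $\Gamma$, write $\Pi\nabla\langle\Sigma,K\rangle=\nabla\langle\Sigma,K\rangle-4J^\top\alpha$, where $\alpha=\frac14K^{-1}J\nabla\langle\Sigma,K\rangle$. With $M=M(\Sigma)$ and $B=A(\alpha)$, the flow for $p=0$ is

$$U'=-2(M-B)U,\qquad V'=-2(M+B)V,\qquad b'=\beta\langle e,\alpha\rangle. \tag{11}$$

**Lemma B.2 (Convergence).** From a full-rank interpolant, the flow exists for all time, stays full-rank and has finite length.

*Proof.* First let $p=0$. We have

$$n\lambda\ge\operatorname{tr}K\ge\frac4n\Big\langle\sum_iA_i^2,P\Big\rangle.$$

Since $\lambda$ does not increase, $U$ and $V$ stay bounded. So does $b$, by interpolation. By (11),

$$\frac d{d\tau}\log\big(\det(UU^\top)\det(VV^\top)\big)=-8\operatorname{tr}M,$$

which is bounded. On finite intervals the flow therefore stays in a compact set of full-rank interpolants. These lie in $\Gamma$, so the flow exists for all time.

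Let $h$ equal $\lambda$ on $\{R=0\}$ and $+\infty$ elsewhere. This function is semialgebraic and continuous on its closed domain. By Bolte et al. (2007, Theorem 3.1), near any point $a$ of the domain,

$$|h-h(a)|^\vartheta\le C\operatorname{dist}(0,\partial h)$$

for some $\vartheta\in(0,1)$, where $\partial h$ is the limiting subdifferential. By (7), $-4\psi'\in\partial h(\psi)$.

Take $a$ to be a cluster point of $\psi$, so that $\lambda(\psi(\tau))\downarrow\lambda(a)$. If this value is reached, $\psi$ is constant from then on. Otherwise, while $\psi$ is near $a$, Lemma A.1 gives

$$-\frac d{d\tau}\big(\lambda(\psi)-\lambda(a)\big)^{1-\vartheta}\ge c\,|\psi'|.$$

Once $\psi$ is close enough to $a$, this length bound keeps it in the neighborhood forever. Hence the length is finite.

Finally, $\lambda$ is bounded away from zero on interpolants. If $\beta=1$, then $\lambda\ge1$. If $\beta=0$, then $y\ne0$ bounds $\operatorname{tr}P$ from below. So the change of time that gives the flow for $p=\frac12$ maps $[0,\infty)$ onto itself. $\square$

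This proves the first part of Theorem 4.3. Both flows have the same limit, so from now on $p=0$.

A *multiplier* at an interpolant $\theta$ is a pair $(\Sigma,\alpha)\in\mathcal S(\theta)\times\mathbb R^n$ with $\nabla\langle\Sigma,K\rangle=4J^\top\alpha$. Equivalently,

$$(M-B)U=0,\qquad(M+B)V=0,\qquad\beta\langle e,\alpha\rangle=0. \tag{12}$$

**Lemma B.3 (Certificate).** Suppose $\theta_\infty$ lies in $\Gamma$ and has at most one multiplier. Then it has exactly one, this multiplier satisfies $-M\preceq B\preceq M$, and $\theta_\infty$ is flattest.

*Proof.* Since $K(\theta_\infty)\succ0$, the pairs $(\Sigma(\tau),\alpha(\tau))$ are bounded. Consider times $\tau\to\infty$ at which (11) holds and along which $\psi'(\tau)\to0$. Every limit point of the pairs along such times is a multiplier at $\theta_\infty$.

Because $\int|\psi'|<\infty$, each set $\{|\psi'|>\delta\}$ has finite measure. So a multiplier $(\Sigma,\alpha)$ exists, and its uniqueness gives

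$$\int_j^{j+1}\big|(\Sigma(\tau),\alpha(\tau))-(\Sigma,\alpha)\big|\,d\tau\to0.$$

By (11) and Gronwall's inequality, $U(j+1)=F_jU(j)$ with $F_j\to F=e^{-2(M-B)}$.

Suppose $M-B$ has a negative eigenvalue. Then $F$ has top eigenvalue $\kappa>1$, with eigenprojection $Q$. Its other eigenvalues lie in $(0,\kappa']$ for some $\kappa'<\kappa$. If $\|F_j-F\|\le\varepsilon$ and $|(I-Q)w|\le|Qw|$, then

$$|QF_jw|\ge(\kappa-2\varepsilon)|Qw|,\qquad|(I-Q)F_jw|\le(\kappa'+2\varepsilon)|Qw|.$$

So for all $j$ beyond some $j_0$, the maps $F_j$ preserve this cone and expand $|Qw|$ by a fixed factor greater than one. Since $U(j_0)$ has rank $d$, there is $x$ such that $U(j_0)x$ is a nonzero vector in the cone. Then $U(j)x$ is unbounded, a contradiction. Thus $M-B\succeq0$. The same argument with $V$ gives $M+B\succeq0$.

For any interpolant $\tilde\theta$,

$$\lambda(\tilde\theta)\ge4\langle M,\tilde P\rangle+\beta^2e^\top\Sigma e\ge4\langle B,\tilde X\rangle+\beta^2e^\top\Sigma e.$$

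The second inequality holds because

$$\langle M,\tilde P\rangle-\langle B,\tilde X\rangle=\langle M-B,\tilde U\tilde U^\top\rangle+\langle M+B,\tilde V\tilde V^\top\rangle.$$

By (12), $\langle B,\tilde X\rangle=n^{-1/2}\langle\alpha,y\rangle$ is the same for all interpolants, and both inequalities are equalities at $\theta_\infty$. $\square$

We now use two standard consequences of definable choice and cell decomposition (van den Dries, 1998).

- If a semialgebraic set in $\mathbb R^a\times\mathbb R^{a'}$ projects onto a set of positive measure in $\mathbb R^a$, it contains the graph of a semialgebraic $C^1$ map on a nonempty open set.
- A semialgebraic function on an open set is $C^1$ on a dense open subset.

**Lemma B.4 (Generic data).** For almost every $q=(A_1,\dots,A_n,y)$, every interpolant lies in $\Gamma$ and has at most one multiplier.

*Proof.* The first claim is Sard's theorem, applied in $y$ for fixed $A_i$.

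Suppose the second fails on a set of positive measure. On some open set of data we can then choose a $C^1$ family of interpolants $\theta(q)\in\Gamma$, each with two distinct multipliers, such that $h(q)=\lambda(\theta(q);q)$ is $C^1$. Fix $q_0$ in this set and a multiplier $(\Sigma,\alpha)$ at $\theta(q_0)$. The function

$$q\mapsto h(q)-\langle\Sigma,K(\theta(q);q)\rangle+4\langle\alpha,R(\theta(q);q)\rangle$$

is nonnegative and vanishes at $q_0$, so its derivative there is zero. The terms containing the derivative of $\theta(q)$ cancel, by the definition of a multiplier. Hence

$$\nabla h(q_0)=\partial_q\big[\langle\Sigma,K\rangle-4\langle\alpha,R\rangle\big].$$

The left side does not depend on the multiplier. The derivative in $y$ therefore shows that the two multipliers have the same $\alpha$.

Let $\Sigma'$ be the difference of their first components. Vary $A_i$ in the direction $\sum_jW_{ij}A_j$, for an arbitrary matrix $W$. The derivative of $K$ is $WK_0+K_0W^\top$. So $\operatorname{tr}(K_0\Sigma'W)=0$ for all $W$, that is, $K_0\Sigma'=0$. Then

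$$\lambda\Sigma'=K\Sigma'=\beta^2ee^\top\Sigma'.$$

The symmetric matrix $\Sigma'$ is thus a multiple of $ee^\top$. Its trace is zero, so $\Sigma'=0$, a contradiction. $\square$

Lemmas B.3 and B.4 show that $\theta_\infty$ is flattest for almost all data. Since $m\ge d$, every pair with $-P\preceq X\preceq P$ arises from some $(U,V)$. This completes the proof of Theorem 4.3. $\square$

## Appendix C. Omitted Proofs for Two-Layer Networks

We use a standard inequality here and in Appendix D. Split a symmetric matrix $Z$ spectrally into pieces $Z_0,Z_1,\dots$, each consisting of $j$ consecutive eigenvalues in decreasing order of absolute value. Then

$$\sum_{l\ge1}\|Z_l\|_F\le\|Z\|_*/\sqrt j. \tag{13}$$

**Lemma C.1.** If $Cd\le n\le cd^2$, the following hold with probability at least $1-C/d$, for an absolute constant $C_1$.

- (a) $\|dA(e)-I\|\le\frac14$.
- (b) $\|A(u)\|\le a|u|$ for all $u$, where $a^2=C_1/n$.
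- (c) $\|A(u)\|_F^2\ge|u|^2/(2n)$ for all $u$.
- (d) If $Z$ is symmetric and $x_i^\top Zx_i$ does not depend on $i$, then $\|Z\|_F\le C_1\sqrt{d/n}\,\|Z\|_*$.
- (e) The empirical variance of the labels is at most $4\|X^*\|_F^2/d^2$.

*Proof.* Put $g_i=\sqrt d\,x_i$. Claim (a) is the standard bound on a Gaussian sample covariance.

(b) Chevet's inequality and Gaussian concentration give

$$\sup_{|z|=1}\Big(\sum_i\langle g_i,z\rangle^4\Big)^{1/4}\le(3n)^{1/4}+2\sqrt d$$

with probability at least $1-e^{-d/2}$. Apply Cauchy–Schwarz to $z^\top A(u)z$ and use $n\le d^2$.

(c) As in Soltanolkotabi et al. (2019), we use the following case of Adamczak et al. (2011, Theorem 3.3). Let $W_1,\dots,W_n\in\mathbb R^{d^2}$ be independent and centered, with one-dimensional marginals of bounded subexponential norm, and let $n\le cd^2$. Then $|\sum_iu_iW_i|^2\ge d^2|u|^2/2$ for all $u$, except with probability

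$$Ce^{-c\sqrt n}+2\,\mathbb P\Big(\max_i\big||W_i|^2/d^2-1\big|\ge\tfrac14\Big).$$

Take $W_i$ to be the traceless part of $g_ig_i^\top$. Its marginals are subexponential by the Hanson–Wright inequality, and $\|W_i\|_F^2=(1-1/d)|g_i|^4$. Taking traceless parts does not increase the Frobenius norm, so (c) follows.

(d) The vectors $\xi_l^\pm=(g_{2l-1}\pm g_{2l})/\sqrt2$, for $l\le n/2$, are independent standard Gaussians. The hypothesis gives $(\xi_l^+)^\top Z\xi_l^-=0$. By Cai and Zhang (2015, Theorem 2.2), with probability at least $1-e^{-cn}$, the average of $|(\xi_l^+)^\top Y\xi_l^-|$ lies in $[\frac14\|Y\|_F,\,2\|Y\|_F]$ for every $Y$ of rank at most $j$, where $j\asymp n/d$. Hence $\|Z_0\|_F\le8\sum_{l\ge1}\|Z_l\|_F$. Now apply (13).

(e) We have $\operatorname{Var}f^*=2\|X^*\|_F^2/d^2$, and a Gaussian quadratic form has kurtosis at most $15$. Chebyshev's inequality gives the claim. $\square$

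Rank-one measurements with exact labels form a null set, so Lemma B.4 says nothing about them. The next lemma replaces its first claim.

**Lemma C.2.** Almost surely, every interpolant with $X\ne X^*$ lies in $\Gamma$.

*Proof.* Suppose not. On some open set of inputs there is then a $C^1$ family of interpolants with $\Delta=X-X^*\ne0$ and $K$ singular. Choose a point of this set at which any $d$ of the $x_i$ are linearly independent and every $X^*x_i$ is nonzero. Take $\alpha\ne0$ with $J^\top\alpha=0$.

Differentiate the identities $x_i^\top\Delta x_i+b-b^*=0$ with respect to the inputs, and pair them with $\alpha$. The derivative of the parameter drops out, leaving $\alpha_i\Delta x_i=0$ for every $i$. Since $\Delta\ne0$, fewer than $d$ of the $\alpha_i$ are nonzero. Moreover $\Delta A(\alpha)=0$.

By (5), $A(\alpha)U=A(\alpha)V=0$, so $XA(\alpha)=0$. Therefore

$$\sum_i\alpha_i(X^*x_i)x_i^\top=\sqrt n\,X^*A(\alpha)=0.$$

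Linear independence gives $\alpha_iX^*x_i=0$ for all $i$, so $\alpha=0$. This is a contradiction. $\square$

### Proof of Theorem 4.4

We work on the events of Lemmas C.1 and C.2. Assumption 4.1 follows from (a) and (c), and $y\neq0$ holds almost surely.

**Phase I.** At initialization $X=0$, and $|R(\theta_0)|\le2\|X^*\|_F/d$ by (e). By Lemma B.1 and (c), the gradient flow path has length

$$\ell\le\frac{\sqrt n\,\|X^*\|_F}{d\rho}\le\rho.$$

So at $\Phi(\theta_0)$,

$$\|X\|_F\le2\sqrt2\,\rho\ell+\ell^2\le\frac{4\sqrt n}d\|X^*\|_F,\qquad\operatorname{tr}P\le(\sqrt{2d}\,\rho+\ell)^2\le6cn.$$

Since $\operatorname{Err}\ge\|X-X^*\|_F^2/\|X^*\|_F^2$, the first claim follows.

**The top eigenvector.** Put $\chi=e^\top K_0e$. For every parameter, (5) and (a) give

$$\lambda\ge1+\chi,\qquad\frac{9\operatorname{tr}P}{4d^2}\le\chi\le\frac{25\operatorname{tr}P}{4d^2}. \tag{14}$$

Suppose that $a^2\operatorname{tr}P\le\frac1{40}$. Then $\|K_0\|\le4a^2\operatorname{tr}P\le\frac1{10}$, so the top eigenvalue of $K=K_0+ee^\top$ is simple. Its eigenvector $u$ solves $(\lambda-K_0)u=\langle e,u\rangle e$. Hence $\langle e,(\lambda-K_0)^{-1}e\rangle=1$, and $u$ is proportional to $e+w$, where $w=(\lambda-K_0)^{-1}K_0e$. It follows that

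$$\lambda=1+\langle e,w\rangle\le1+2\chi,\qquad|w|\le2\sqrt{\|K_0\|\chi}\le\frac{10a\operatorname{tr}P}d. \tag{15}$$

By (a) and (b), the matrix $S=dA(e+w)$ satisfies

$$\|S-I\|\le\tfrac14+10a^2\operatorname{tr}P\le\tfrac12.$$

Take $c\le1/(1440C_1)$. Then (15) applies at $\psi(0)$. Since $\lambda$ does not increase along the flow, (14) gives $\chi(\tau)\le2\chi(0)$, and so $\operatorname{tr}P(\tau)\le36cn$ for all $\tau$. Thus $a^2\operatorname{tr}P\le\frac1{40}$ at $\theta_\infty$ as well.

**Phase II.** Write $X,P,S$ for the values at $\theta_\infty$, and suppose $\Delta=X-X^*\ne0$. By Lemma C.2, $\theta_\infty\in\Gamma$. The simple top eigenvalue determines $\Sigma$, and then $K\succ0$ determines $\alpha$. So Lemma B.3 applies, with $M=\kappa S^2$ for some $\kappa>0$. It gives $\|S^{-1}BS^{-1}\|\le\kappa$. Using (12),

$$\kappa\|SXS\|_*\le\langle M,P\rangle=\langle B,X\rangle=\langle B,X^*\rangle\le\kappa\|SX^*S\|_*.$$

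Let $Y=S\Delta S$, and let $Y_\perp$ be its compression to the kernel of $SX^*S$. The triangle inequality gives

$$\|SXS\|_*\ge\|SX^*S\|_*+\|Y_\perp\|_*-\|Y-Y_\perp\|_*.$$

Hence $\|Y_\perp\|_*\le\|Y-Y_\perp\|_*$. The matrix $Y-Y_\perp$ has rank at most $2k$ and Frobenius norm at most $\|Y\|_F$, so $\|Y\|_*\le2\sqrt{2k}\,\|Y\|_F$.

Finally, $x_i^\top\Delta x_i=b^*-b$ for all $i$. Using $\frac12I\preceq S\preceq\frac32I$ and (d),

$$\|\Delta\|_*\le18\sqrt{2k}\,\|\Delta\|_F\le18C_1\sqrt{2kd/n}\,\|\Delta\|_*.$$

For $n\ge Ckd$ with $C$ large, this is a contradiction. So $X=X^*$, and interpolation gives $b=b^*$. $\square$

## Appendix D. Omitted Proofs for Gaussian Measurements

Let $\mathcal GZ=n^{-1/2}(\langle G_i,Z\rangle)_i$ and $\mathcal AZ=\mathcal GZ+\nu(\operatorname{tr}Z)e$. Their adjoints are $u\mapsto G(u)$ and $u\mapsto A(u)=G(u)+\nu\langle e,u\rangle I$.

By Candès and Plan (2011, Theorem 2.3), with probability at least $1-Ce^{-cn}$,

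$$\tfrac12\|Z\|_F\le|\mathcal GZ|\le2\|Z\|_F$$

for all $Z$ of rank at most $j$, where $j\asymp n/d$. The same holds for $(I-ee^\top)\mathcal A=(I-ee^\top)\mathcal G$, which is a Gaussian map with $n-1$ rows. By (13), for all symmetric $Z$,

$$|\mathcal GZ|\le2\|Z\|_F+C\sqrt{d/n}\,\|Z\|_*,\qquad|\mathcal AZ|\ge\tfrac12\|Z\|_F-C\sqrt{d/n}\,\|Z\|_*. \tag{16}$$

### Proof of Theorem 4.5

**Upper bound on the sharpness.** Let $|u|=1$ and let $Q$ be an orthogonal projection of rank $l$. The norm $\|G(u)Q\|_F$ is the supremum of $\langle u,\mathcal G(\operatorname{sym}W)\rangle$ over matrices $W=WQ$ with $\|W\|_F=1$. Here $\operatorname{sym}W=(W+W^\top)/2$ has nuclear norm at most $\sqrt l$. So (16) gives $\operatorname{tr}(G(u)^2Q)\le C(1+ld/n)$.

Write $P=\sum_l(p_l-p_{l+1})Q_l$, where $p_1\ge\dots\ge p_d$ are its eigenvalues, $p_{d+1}=0$, and $Q_l$ projects onto the first $l$ eigenvectors. Then

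$$\operatorname{tr}(G(u)^2P)\le C\big(\|P\|+(d/n)\operatorname{tr}P\big). \tag{17}$$

By (5), $\lambda\le C(\|P\|+(\nu^2+d/n)\operatorname{tr}P)$.

**Lower bound on the sharpness.** By (16), $|\mathcal AZ|\ge\frac14\|Z\|_F$ when $Z$ has rank at most two. We bound the three terms in turn.

- If $z$ is a unit top eigenvector of $P$, then $\lambda\ge4\|P\|\,|\mathcal A(zz^\top)|^2\ge\|P\|/4$.
- For a unit vector $z$ and an orthonormal basis $(f_l)$, we have $\operatorname{tr}K_0(zz^\top)=4\sum_l|\mathcal A(\operatorname{sym}(f_lz^\top))|^2\ge d/8$. By linearity, $\lambda\ge\operatorname{tr}K_0(P)/n\ge d\operatorname{tr}P/(8n)$.
- Since $\nu I=A(e)-G(e)$, we have $\nu^2\operatorname{tr}P\le\lambda/2+2\operatorname{tr}(G(e)^2P)$. By (17) and the two previous bounds, this is at most $C\lambda$.

Thus $\lambda\asymp\|P\|+(\nu^2+d/n)\operatorname{tr}P$. The constraint $-P\preceq X\preceq P$ implies $\|P\|\ge\|X\|$ and $\operatorname{tr}P\ge\|X\|_*$, with equality in both at $P=(X^2)^{1/2}$. This proves the first claim.

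**Upper bound on the error.** Since $\|\hat X\|_\flat\le\|X^*\|_\flat$, the first claim gives $\|\hat X\|_*\le C(k+\nu^{-2})$. Also $\mathcal A(\hat X-X^*)=0$. So by (16),

$$\|\hat X-X^*\|_F\le C\sqrt{d/n}\,(k+\nu^{-2}).$$

Divide by $\|X^*\|_F=\sqrt k$.

**Lower bound on the error.** We construct an interpolant of small operator norm. Let $X^\circ\neq0$ be the traceless part of $X^*$. Let $W$ be its orthogonal projection onto the span of the traceless parts of the $G_i$. Put

$$Z=W+\frac{\operatorname{tr}X^*}dI.$$

Then $Z-X^*=W-X^\circ$ is orthogonal to $I$ and to every $G_i$, so $Z$ fits the data.

The span is a uniformly random $n$-dimensional subspace of the traceless symmetric matrices. Hence $\|W\|_F^2\le C(n/d^2)\|X^\circ\|_F^2$ with probability at least $1-e^{-cn}$. Write $W=a_0X^\circ+W'$ with $W'\perp X^\circ$. Then

$$a_0=\|W\|_F^2/\|X^\circ\|_F^2\le Cn/d^2.$$

By rotation invariance, the direction of $W'$ is uniform in $\{I,X^\circ\}^\perp$. A standard Gaussian matrix in this subspace has operator norm at most $C\sqrt d$ and Frobenius norm at least $cd$, with probability at least $1-Ce^{-cd}$. So $\|W'\|\le C\|W\|_F/\sqrt d$. Using $\|X^\circ\|\le2$, $\|X^\circ\|_F\le\sqrt k$ and $kd\le n\le d^2$, we get

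$$\|Z\|\le C\sqrt n/d,\qquad\|Z\|_*\le\sqrt d\,\|W\|_F+k\le C\sqrt{kn/d}.$$

By the first claim,

$$\|\hat X\|\le C\|\hat X\|_\flat\le C\|Z\|_\flat\le C\big(\sqrt n/d+\omega+\sqrt{kd/n}\big).$$

The lower bound now follows from

$$\|\hat X-X^*\|_F\ge\frac{\langle X^*-\hat X,X^*\rangle}{\sqrt k}\ge\sqrt k\,(1-\|\hat X\|).$$

**The limit of GD.** For each $\sigma>0$, the data $(A_1,\dots,A_n,y+\sigma\xi)$ have a density. By Theorem 4.3, almost surely, $X(\theta_\infty)$ minimizes $\|\cdot\|_\flat$ for the perturbed labels, for every full-rank initialization.

The map $\mathcal A$ has a linear right inverse, so the minimal value of $\|\cdot\|_\flat$ is continuous in the labels. As $\sigma\to0$, the minimizers therefore stay bounded, and each of their limit points is a minimizer for the exact labels. $\square$
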